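\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\F{\mathrm{F}}
\def\op{\mathrm{op}}
\def\tr{\operatorname{tr}}
\def\Id{\mathsf{Id}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\mR{\mathbb{R}}
\def\sP{\mathcal{P}}
\def\sN{\mathcal{N}}
\def\sS{\mathcal{S}}
\def\sB{\mathcal{B}}
\def\sG{\mathcal{G}}
\def\sK{\mathcal{K}}
\def\ep{\varepsilon}

\title{Sharp Storage Capacity of Dense Associative Memory\\ for Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bures--Wasserstein dense associative memory of Tankala and Balasubramanian is known to store about $e^{\alpha d}$ random Gaussian measures on $\mR^d$, for an explicit $\alpha<1/16$. We find the sharp threshold for the same energy, sampling scheme and notion of storage. At fixed inverse temperature $\beta$, the exact exponent is given by a variational formula involving free multiplicative convolution. When $\beta\to\infty$, the capacity with basins of radius $r$ is $[(1+o(1))\min\{C_1\beta,\,C_2(d/r^2)^{3/4}\}]^d$, with explicit constants. We then optimize over all families on the same Wasserstein sphere. The optimal log-capacity has order $d^2\log(1+\min\{\beta/d,\,d/r^2\})$, and it reaches $\frac14d^2\log d+O(d^2)$ at the original basin radius. Retrieval is proved for every query in the Wasserstein ball, Gaussian or not.
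\end{abstract}

\section{Introduction}

An associative memory recovers a stored pattern from a corrupted query by descending an energy. Its basic figure of merit is the number of patterns it can hold. This number is linear in the dimension for the network of \citet{hopfield}, polynomial for the dense associative memories (DAMs) of \citet{krotov}, and exponential for exponential and log-sum-exp energies \citep{demircigil,ramsauer,lucibello}.

\citet{tankala} carried the log-sum-exp construction from vectors to Gaussian measures, with the 2-Wasserstein distance in place of the Euclidean one. We call their model BW-DAM, as they do. Their main theorem concerns random Gaussians on a Wasserstein sphere whose covariance eigenvalues lie in $[\lambda_{\min},\lambda_{\max}]$. For large $d$ and $\beta$ above an explicit threshold, it states that
\begin{equation}\label{eq:old}
N=\lfloor\sqrt p\,e^{\alpha d}\rfloor,\qquad \alpha=\frac{(1+\log\kappa)^2}{4(3+2\log\kappa)^2}<\frac1{16},\qquad \kappa=\frac{\lambda_{\max}}{\lambda_{\min}},
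\end{equation}
patterns are stored with probability at least $1-p$, in basins of radius $\sqrt{\lambda_{\min}}$. To our knowledge, no better bound and no converse has been proved for this model.

The proof of \eqref{eq:old} tells patterns apart by their means alone, and the exponent does not improve as $\beta$ grows. Yet most of the parameters of a Gaussian sit in its covariance. This leads us to ask:
\begin{quote}
\centering
\textit{How many Gaussian measures does BW-DAM actually store,\\ and how much do the covariances contribute?}
\end{quote}

Our \textbf{contributions} are as follows.
\begin{enumerate}[noitemsep]
\item \textbf{Sharp threshold for random patterns.} For the sampling scheme behind \eqref{eq:old}, we determine the capacity up to a factor $e^{o(d)}$, both for fixed $\beta$ and for $\beta\to\infty$. At the original radius it grows as large as $d^{(3/4+o(1))d}$ (see Theorem~\ref{thm:random}).
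\item \textbf{Optimal capacity.} Over all families on the same sphere, we determine the order of the log-capacity for every $\beta\ge1$, and its leading constant in two regimes. At the original radius the largest capacity is $d^{(1/4+o(1))d^2}$ (see Theorem~\ref{thm:optimal}).
\item \textbf{Retrieval from arbitrary queries.} We give a separation condition under which every probability measure in a basin converges geometrically to the stored fixed point (see Theorem~\ref{thm:retrieval}).
\end{enumerate}

\paragraph{Notation and definitions.} Write $a=\lambda_{\min}$ and $b=\lambda_{\max}$. We fix $0<a<b<\rho$ and put $\kappa=b/a$, $R=\sqrt{\rho d}$ and $n=d(d+1)/2$. The choice in \eqref{eq:old} is $\rho=2b(2+\log\kappa)$. Let $\sG$ be the set of Gaussians on $\mR^d$ whose covariance has spectrum in $[a,b]$, and let
\[
\sS_R=\{X\in\sG: W_2(X,\delta_0)=R\}=\{\sN(\mu,\Sigma)\in\sG:\|\mu\|^2+\tr\Sigma=R^2\}.
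\]
Recall that $W_2^2(\sN(m,\Omega),\sN(\mu,\Sigma))=\|m-\mu\|^2+d_B^2(\Omega,\Sigma)$, where
\[
d_B^2(\Omega,\Sigma)=\tr\big(\Omega+\Sigma-2(\Omega^{1/2}\Sigma\Omega^{1/2})^{1/2}\big)=\tr\big((A-I)^2\Omega\big).
\]
Here $A$ is the unique positive definite solution of $A\Omega A=\Sigma$, and the optimal map is $x\mapsto\mu+A(x-m)$ \citep{bhatia}. Matrices carry the Frobenius inner product, and $M^\circ=M-(\tr M/d)I$. Unless stated otherwise, $c,C$ denote positive constants depending only on $a,b,\rho$. We write w.h.p.\ for ``with probability tending to one as $d\to\infty$''.

\section{Energy and Update Rule in Wasserstein Space}

Given patterns $X_j=\sN(\mu_j,\Sigma_j)\in\sS_R$, $j\in[N]$, the BW-DAM energy and its Gibbs weights are
\[
E(\xi)=-\frac1\beta\log\sum_{j=1}^Ne^{-\beta W_2^2(\xi,X_j)},\qquad
w_j(\xi)=\frac{e^{-\beta W_2^2(\xi,X_j)}}{\sum_ke^{-\beta W_2^2(\xi,X_k)}}.
\]
The update is $\Phi(\xi)=(\sum_jw_j(\xi)T_j)_\#\xi$, where $T_j$ is the optimal map from $\xi$ to $X_j$. For a nondegenerate Gaussian query, let $A_j$ be the linear part of $T_j$. Then
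\begin{equation}\label{eq:gaussupdate}
\Phi(\sN(m,\Omega))=\sN\Big(\sum_jw_j\mu_j,\ \tilde A\Omega\tilde A\Big),\qquad \tilde A=\sum_jw_jA_j .
\end{equation}
We call $\eta\in\sG$ \emph{stationary} if its optimal maps satisfy $\sum_jw_j(\eta)T_j=\Id$.

A Wasserstein ball also contains measures, such as point clouds, that admit no transport map to a Gaussian. To cover them, choose for each $\xi\in\sP_2(\mR^d)$ random vectors $(Y,V_1,\dots,V_N)$ such that every $(Y,V_j)$ is an optimal coupling of $\xi$ and $X_j$. These exist by the gluing lemma. Set
\begin{equation}\label{eq:update}
\Phi(\xi)=\operatorname{Law}\Big(\sum_jw_j(\xi)V_j\Big).
\end{equation}
For absolutely continuous $\xi$ this is the original update, by Brenier's theorem. Our results hold for every choice of couplings.

\section{Capacity of BW-DAM: Storage and Retrieval}

\subsection{Storage Capacity}

We keep the notion of storage of \citet[Definition 1]{tankala}.

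\begin{definition}[Storage]
Let $\sB_i=\{\xi\in\sP_2(\mR^d):W_2(\xi,X_i)<r\}$. The family $X_1,\dots,X_N$ is \emph{stored} at radius $r$ if these balls are pairwise disjoint, each $\sB_i$ contains exactly one fixed point $X_i^\ast$ of $\Phi$, and $\Phi^k(\xi)\to X_i^\ast$ in $W_2$ for every $\xi\in\sB_i$.
\end{definition}

Our sufficient condition for storage bounds the total interference on each pattern.

\begin{assumption}[Separation condition]\label{ass}
With $D_{ij}=W_2(X_i,X_j)$, define
\[
\chi=\max_i\sum_{j\ne i}e^{-\beta D_{ij}(D_{ij}-2r)},\qquad K=2\kappa+16\beta R^2+\frac{2R}{\sqrt a}.
\]
Assume that $r\ge\sqrt a$ and $L:=K\chi<1$.
\end{assumption}

We consider two laws on $\sS_R$. In both, $\mu=\sqrt{R^2-\tr\Sigma}\;u$, where $u$ is uniform on $\mathbb S^{d-1}$ and independent of $\Sigma$.
\begin{itemize}[noitemsep]
\item In the \emph{spectral ensemble}, $\Sigma=Q\operatorname{diag}(\lambda_1,\dots,\lambda_d)Q^\top$, with $\lambda_k$ i.i.d.\ uniform on $[a,b]$ and $Q$ an independent Haar orthogonal matrix. This is Algorithm 2 of \citet{tankala}.
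\item In the \emph{volume ensemble}, $\Sigma^{1/2}$ is uniform on $\sK=\{S=S^\top:\sqrt aI\preceq S\preceq\sqrt bI\}$.
\end{itemize}

For probability measures $\nu,\nu'$ on $[a,b]$, let $H(\nu)$ be the relative entropy of $\nu$ with respect to the uniform law, and let $\nu\boxtimes\nu'$ be the free multiplicative convolution. Put $q(\nu)=(\rho-\int x\,d\nu)^{1/2}$, and $J(t)=-\frac12\log(1-t^2)$ for $t\in[-1,1]$. Define
\begin{align*}
\Delta(\nu,\nu',t)&=2\rho-2t\,q(\nu)q(\nu')-2\int\sqrt x\,d(\nu\boxtimes\nu')(x),\\
\Lambda_\beta(\nu)&=\min_{\nu',t}\big\{H(\nu')+J(t)+\beta\Delta(\nu,\nu',t)\big\},\\
\alpha_\ast(\beta)&=\min_\nu\max\{H(\nu),\Lambda_\beta(\nu)\}.
\end{align*}
Finally, set
\[
g=\frac{2\sqrt b}{b-a},\qquad h=\frac1{\sqrt{2\pi e(\rho-b)}},\qquad C_1=\frac1{\pi gh},\qquad C_2=\frac1{g\sqrt h}\Big(\frac3{8\pi e}\Big)^{3/4}.
\]

\begin{theorem}[Sharp threshold]\label{thm:random}
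Let $X_1,\dots,X_N$ be independent samples from the spectral ensemble, and let $\sqrt a\le r=o(\sqrt d)$. Put
\[
\alpha_d=\begin{cases}\alpha_\ast(\beta)&\text{if $\beta>0$ is fixed},\\[2pt] \log\min\{C_1\beta,\ C_2(d/r^2)^{3/4}\}&\text{if $\beta=\beta_d\to\infty$, at any rate}.\end{cases}
\]
Then, for every fixed $\ep>0$:
\begin{enumerate}[noitemsep]
\item If $N\le e^{(\alpha_d-\ep)d}$, then w.h.p.\ Assumption~\ref{ass} holds and the family is stored at radius $r$.
\item If $N\ge e^{(\alpha_d+\ep)d}$, then w.h.p.\ the family is not stored at radius $r$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
The first moment is multiplicative under $\boxtimes$, so Jensen's inequality gives $\Delta\ge2(\rho-b)(1-t)$. Hence
\[
\alpha_\ast(\beta)\ge\psi(2\beta(\rho-b)),\qquad \psi(s):=\min_t\{J(t)+s(1-t)\}\ge s-s^2/2 .
\]
For large $d$, the hypotheses behind \eqref{eq:old} imply $\beta\ge\alpha/(2a)$ and $\rho-b\ge3a$. Thus $\alpha_\ast(\beta)\ge\psi(3\alpha)>2.7\alpha$ wherever \eqref{eq:old} applies. The gain can be much larger. For $[a,b]=[0.8,1.2]$ and $\beta=1$, one has $\alpha\approx0.034$ and $\alpha_\ast(1)>1.6$. The fixed-$\beta$ statement and its proof also cover $a=b$, with the uniform law read as $\delta_a$. In that case $\alpha_\ast(\beta)=\psi(2\beta(\rho-b))$, which agrees with the threshold computed by \citet{lucibello} for vectors on a sphere.
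\end{remark}

\begin{remark}
At fixed $\beta$, a spectral distribution $\nu$ occurs in the sample once $\log N>dH(\nu)$. A pattern with that spectrum is outweighed by the others once $\log N>d\Lambda_\beta(\nu)$. As $\beta\to\infty$, the threshold is set by patterns whose covariance is close to $bI$. They are outweighed at $N^{1/d}\sim C_1\beta$, and their balls begin to overlap at $N^{1/d}\sim C_2(d/r^2)^{3/4}$.
\end{remark}

The spectral ensemble is therefore limited by its nearly scalar covariances. Other families do much better. Let $N_{\max}(\beta,r)$ be the largest size of a family in $\sS_R$ that is stored at radius $r$.

\begin{theorem}[Optimal capacity]\label{thm:optimal}
There are $c,C,d_0>0$, depending only on $a,b,\rho$, such that the following holds for $d\ge d_0$, $\beta\ge1$ and $\sqrt a\le r\le c\sqrt d$. Put
\[
z=\sqrt d/r,\qquad \gamma=\min\{\beta/d,\ z^2\},\qquad \Psi=d^2\log(1+\gamma).
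\]
\begin{enumerate}[noitemsep]
\item A family of $N\le e^{c\Psi}$ independent samples from the volume ensemble satisfies Assumption~\ref{ass}, and is stored, with probability at least $1-2^{-n}$.
\item $N_{\max}(\beta,r)\le e^{C\Psi}$.
\item If $d\le\beta\le dz/\log z$ or $\beta\ge dz^2$, then $\big|\log N_{\max}(\beta,r)-\frac14d^2\log\gamma\big|\le Cd^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
At $r=\sqrt a$, the optimal log-capacity is $\Theta(\beta d)$ for $1\le\beta\le d$, and $\frac14d^2\log d+O(d^2)$ for $\beta\ge d^2/a$. At $\beta=d$, one can store $e^{cd^2}$ patterns even with basins of radius $c\sqrt d$. The separation condition of \citet{tankala} cannot reach these sizes at any temperature. It forces $\|\mu_i-\mu_j\|^2\ge4ad$, so by volume comparison at most $(1+\sqrt{\rho/a})^d$ patterns satisfy it.
\end{remark}

\subsection{Retrieval Guarantees}

The containment and contraction lemmas of \citet[Lemmas 3 and 4]{tankala} treat queries in $\sG$. The next theorem treats the whole ball. It supplies the storage claims in Theorems~\ref{thm:random} and~\ref{thm:optimal}.

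\begin{theorem}[Retrieval from arbitrary queries]\label{thm:retrieval}
If $X_1,\dots,X_N\in\sS_R$ satisfy Assumption~\ref{ass}, then they are stored at radius $r$, with $X_i^\ast\in\sG$. Moreover, for every $\xi\in\sB_i$ and $k\ge1$,
\[
W_2(\Phi^k(\xi),X_i^\ast)\le L^k\,W_2(\xi,X_i^\ast),\qquad W_2(\Phi^k(\xi),X_i)\le2R\chi .
\]
\end{theorem}

Our converse bounds use only the disjointness of the balls and the orbits of the patterns themselves. The capacities above are therefore unchanged if only Gaussian queries are allowed.

\section{Conclusion}

We determined the storage threshold of BW-DAM for its original sampling scheme, and the order of its optimal log-capacity. Covariances raise the optimal log-capacity from order $d$ to order $d^2\log d$, but only if $\beta$ grows with the dimension. We have not found the leading constant of $\log N_{\max}$ for $\beta=O(d)$ or for $dz/\log z<\beta<dz^2$. The exact random threshold for radii proportional to $\sqrt d$ also remains open.

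\appendix
\section{Appendix}

\subsection{Related Work}

The model, the spectral ensemble, and the plan of proving storage by containment and contraction are due to \citet{tankala}, who build on \citet{ramsauer}. For vector patterns, \citet{lucibello} compare the weight of one pattern with a random energy model formed by the others. Their statistical mechanics analysis gives typical-pattern thresholds, and lower bounds on all-pattern thresholds that account for rare patterns. Our fixed-$\beta$ formula follows that picture. The additional work is to control the Bures distance for all pairs and to exclude fixed points throughout a ball.

Recent work has moved to other state spaces. \citet{mustafi} prove exponential capacity for point clouds under a Sinkhorn energy, and \citet{shi} does so for graphs. \citet{manifold} study compactly supported energies on manifolds. They identify all-pattern capacity with a birthday problem, and obtain superexponential rates on spheres with shrinking bandwidth. The term $C_2(d/r^2)^{3/4}$ in Theorem~\ref{thm:random} is also a birthday threshold. These three papers concern energies different from that of BW-DAM.

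Several tools come from statistical optimal transport. Lemma~\ref{lem:transport} is an affine version of the stability bounds of \citet{balakrishnan} and of the variance inequality of \citet{chewi}. The determinant argument in Lemma~\ref{lem:fixed} is from \citet{alvarez}. Lemma~\ref{lem:entropy} combines dimension-free estimation of barycenters, as in \citet{legouic}, with the classical link between Fano's inequality and metric entropy \citep[see][]{yang}. We prove the forms we need.

\subsection{Preliminary Results}

We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $O$ is Haar on $SO(d)$ and $f$ is $\lambda$-Lipschitz in Frobenius norm, then $\E e^{s(f-\E f)}\le e^{Cs^2\lambda^2/d}$ for all real $s$. Hence $\P(|f-\E f|>y)\le2e^{-cdy^2/\lambda^2}$ \citep[Chapter 5]{meckes}. Our functions are invariant under sign changes of columns, so the same bounds hold on $O(d)$.
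\item Let $\Sigma,\Gamma$ be deterministic with spectra in $[a,b]$ and spectral distributions tending to $\nu,\nu'$. For Haar orthogonal $O$, the expected spectral distribution of $\Sigma^{1/2}O\Gamma O^\top\Sigma^{1/2}$ tends to $\nu\boxtimes\nu'$ \citep{voiculescu,collins}. Its moments are polynomials in those of $\nu,\nu'$. So $\Delta$ is continuous on a compact space, $\Lambda_\beta$ is continuous, and the minima defining $\Lambda_\beta$ and $\alpha_\ast$ are attained.
\item For $u$ uniform on $\mathbb S^{d-1}$ and a unit vector $v$, the variable $\langle u,v\rangle$ has density $c_d(1-t^2)^{(d-3)/2}$ with $c_d\asymp\sqrt d$. In particular, $\P(\|u-v\|\le y)\ge e^{-o(d)}y^d$ when $y\to0$.
\item Let $\nu_j$ be the spectral distribution of $\Sigma_j$ in the spectral ensemble. By Sanov's theorem and (F3), $(\nu_j,\langle u_j,v\rangle)$ satisfies a large deviation principle with speed $d$ and rate $H+J$. By Varadhan's lemma, $d^{-1}\log\E e^{-\beta d\Delta(\nu,\nu_j,\langle u_j,v\rangle)}\to-\Lambda_\beta(\nu)$ \citep{dembo}. The convergence is uniform in $\nu$, by equicontinuity.
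\item If $Y_j\in[0,y]$ are independent and $\sum_j\E Y_j\le y$, then $\E e^{\sum_jY_j/y}\le e^2$. Hence $\P(\sum_jY_j>d^2y)\le e^{2-d^2}$.
\item (Fano's inequality.) Suppose $M$ laws have pairwise Kullback--Leibler divergence at most $y$. If $k$ independent samples identify each law with probability at least $1/2$, then $\log M\le2ky+2\log2$.
\end{enumerate}

The first two lemmas describe the geometry of $\sG$.

\begin{lemma}\label{lem:transport}
Let $\eta=\sN(m,\Omega)$ and $X=\sN(\mu,\Sigma)$ lie in $\sG$, with optimal map $T(x)=\mu+A(x-m)$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item The spectrum of $A$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$.
\item If $(Y,V)$ is an optimal coupling of $\xi\in\sP_2(\mR^d)$ and $X$, then $\|Y-T^{-1}(V)\|_{L^2}\le\sqrt\kappa\,W_2(\xi,\eta)$.
\item For $\eta'=\sN(m',\Omega')$, the quantity
\[
W_2^2(\eta',X)-W_2^2(\eta,X)-2\langle m-\mu,m'-m\rangle-\langle I-A,\Omega'-\Omega\rangle
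\]
lies between $\kappa^{-1/2}W_2^2(\eta,\eta')$ and $\kappa^{1/2}W_2^2(\eta,\eta')$.
\end{enumerate}
In particular, if $\eta$ is stationary, then
\begin{equation}\label{eq:variance}
0\le\sum_jw_j(\eta)\big[W_2^2(\eta',X_j)-W_2^2(\eta,X_j)\big]\le\sqrt\kappa\,W_2^2(\eta,\eta').
\end{equation}
\end{lemma}

\begin{proof}
If $Av=\theta v$, then $v^\top\Sigma v=\theta^2v^\top\Omega v$, which gives (i).

Write $\|x\|_A^2=\langle x,Ax\rangle$. For a coupling $(Y,Z)$ of $\xi$ and $\eta$, the difference $\E\|Y-T(Z)\|^2-\E\|Y-Z\|_A^2$ depends only on the marginals, because the terms $\langle Y,AZ\rangle$ cancel. Thus $(Y,T^{-1}(V))$ minimizes $\E\|Y-Z\|_A^2$ among such couplings. By (i), the minimum is at most $\kappa^{1/2}W_2^2(\xi,\eta)$ and at least $\kappa^{-1/2}\E\|Y-T^{-1}(V)\|^2$. This proves (ii).

When all three Gaussians are centered and $\xi=\eta'$, the difference above equals
\[
\langle I-A,\Omega'\rangle+\langle A^2-A,\Omega\rangle=\langle I-A,\Omega'-\Omega\rangle+d_B^2(\Omega,\Sigma).
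\]
Minimizing over couplings gives (iii) in the centered case. The means add $\|m'-m\|^2$ both to the quantity in (iii) and to $W_2^2(\eta,\eta')$, so (iii) holds in general. At a stationary point the linear terms average to zero, which gives \eqref{eq:variance}.
\end{proof}

\begin{lemma}\label{lem:bures}
Let $\Sigma,\Gamma$ have orthonormal eigenbases $(e_k),(f_l)$ and eigenvalues $x_k^2,y_l^2$, where $x_k,y_l\in[\sqrt a,\sqrt b]$. Then
\[
\tfrac12\|\Sigma^{1/2}-\Gamma^{1/2}\|_\F^2\le\sum_{k,l}\frac{(x_k^2-y_l^2)^2}{2(x_k^2+y_l^2)}\langle e_k,f_l\rangle^2\le d_B^2(\Sigma,\Gamma)\le\|\Sigma^{1/2}-\Gamma^{1/2}\|_\F^2 .
\]
In particular, $\|\Sigma-\Gamma\|_\F\le2\sqrt b\,d_B(\Sigma,\Gamma)$.
\end{lemma}

\begin{proof}
The first inequality follows from $\|\Sigma^{1/2}-\Gamma^{1/2}\|_\F^2=\sum(x_k-y_l)^2\langle e_k,f_l\rangle^2$. The last follows by applying $\Sigma^{1/2}$ and $\Gamma^{1/2}$ to the same standard Gaussian vector.

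For the middle one, let $P=\Sigma^{1/2}$ and $P'=AP$, where $A\succ0$ and $A\Sigma A=\Gamma$. Put $B=P-P'$. Then $\|B\|_\F=d_B(\Sigma,\Gamma)$ and $\Sigma-\Gamma=PB^\top+BP'^\top$. The vectors $f_l'=P'^\top f_l/y_l$ are orthonormal, and
\[
(x_k^2-y_l^2)\langle e_k,f_l\rangle=x_k\langle e_k,B^\top f_l\rangle+y_l\langle e_k,Bf_l'\rangle .
\]
Square, apply Cauchy--Schwarz, divide by $x_k^2+y_l^2$ and sum. The right side becomes $2\|B\|_\F^2$. The final claim follows from $x_k^2+y_l^2\le2b$.
\end{proof}

The next two lemmas give necessary conditions for storage.

\begin{lemma}\label{lem:fixed}
Suppose a family in $\sS_R$ is stored at radius $r\le R$. Then $D_{ij}\ge2r$ for $i\ne j$, each $X_i^\ast$ is a stationary element of $\sG$, and
\[
v_i:=\sum_jw_j(X_i^\ast)W_2^2(X_i^\ast,X_j)=R^2-W_2^2(X_i^\ast,\delta_0)\le\min\Big\{2Rr,\ r^2+\frac{\log N}\beta\Big\}.
\]
\end{lemma}

\begin{proof}
If $D_{ij}<2r$, the geodesic midpoint lies in both balls, which is excluded.

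In \eqref{eq:gaussupdate} we have $(\det A_j)^2=\det\Sigma_j/\det\Omega$. Concavity of $\log\det$ gives $\det(\tilde A\Omega\tilde A)\ge a^d$. So the orbit of $X_i$ consists of Gaussians with covariance determinant at least $a^d$, and its limit $X_i^\ast=\sN(m,\Omega)$ is a nondegenerate Gaussian. The fixed-point equation gives $m=\sum_jw_j\mu_j$ and $\tilde A\Omega\tilde A=\Omega$, so $\tilde A=I$. Equivalently,
\begin{equation}\label{eq:bary}
\Omega=\sum_jw_j(\Omega^{1/2}\Sigma_j\Omega^{1/2})^{1/2}.
\end{equation}
By operator monotonicity of the square root, any positive definite solution of \eqref{eq:bary} satisfies $\sqrt a\,\Omega^{1/2}\preceq\Omega\preceq\sqrt b\,\Omega^{1/2}$. Its spectrum therefore lies in $[a,b]$.

Let $Z\sim X_i^\ast$. Since $\sum_jw_jT_j(Z)=Z$ and $\E\|T_j(Z)\|^2=R^2$, expanding the square gives $v_i=R^2-\E\|Z\|^2\le R^2-(R-r)^2\le2Rr$. Finally,
\[
\beta v_i=-\sum_jw_j\log w_j-\log\sum_je^{-\beta W_2^2(X_i^\ast,X_j)}\le\log N+\beta r^2.\qedhere
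\]
\end{proof}

\begin{lemma}\label{lem:entropy}
Suppose a family in $\sS_R$ is stored at radius $r\in[\sqrt a,R]$, with $\beta>0$ and $d\ge2$. Then
\begin{align}
\log N&\le C(\beta d+\log d),\label{eq:ent1}\\
\log N&\le(n+d)\log\frac{3R}s+C\beta s^2+C(1+\beta Rr)\log\frac{2R}r\qquad(0<s\le R).\label{eq:ent2}
\end{align}
\end{lemma}

\begin{proof}
Let $M(s)$ be the least number of closed $W_2$-balls of radius $s$ that cover $\{X_i^\ast\}_{i\in[N]}$.

\emph{Step 1: $N\le2M(r/10)$.} Suppose a ball of radius $r/10$ with center $\xi$ contains three of the fixed points. The corresponding patterns lie within $1.1r$ of $\xi$. Use the couplings in \eqref{eq:update} and sum over these three indices to get
\[
12r^2\le\sum_{j<k}\E\|V_j-V_k\|^2\le3\sum_j\E\|V_j-Y\|^2\le9(1.1r)^2,
\]
a contradiction.

\emph{Step 2: halving the radius.} Consider $M$ fixed points in one ball of radius $s$, at pairwise distances greater than $s/2$. View their weight vectors as laws on $[N]$. For two of them, \eqref{eq:variance} gives
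\begin{align*}
\mathrm{KL}(w(\eta)\|w(\eta'))+\mathrm{KL}(w(\eta')\|w(\eta))
&=\beta\sum_j\big(w_j(\eta)-w_j(\eta')\big)\big[W_2^2(\eta',X_j)-W_2^2(\eta,X_j)\big]\\
&\le8\sqrt\kappa\,\beta s^2 .
\end{align*}
Draw $k$ independent indices from $w(\eta)$, where $\eta=\sN(m,\Omega)$. Estimate $\eta$ by the candidate with the least average squared distance to the sampled patterns. The vectors $G_j=(m-\mu_j,I-A_j)$ have mean zero under $w(\eta)$. Their second moment is at most $CRr$, by Lemma~\ref{lem:fixed} and the bound $a\|I-A_j\|_\F^2\le d_B^2(\Omega,\Sigma_j)$.

Let $\bar G$ be their sample mean. By Lemmas~\ref{lem:transport}(iii) and~\ref{lem:bures}, the average for a candidate at distance $\delta$ from $\eta$ exceeds that for $\eta$ by at least $\kappa^{-1/2}\delta^2-C\|\bar G\|\delta$. So the estimate is correct when $\|\bar G\|<cs$. By Chebyshev's inequality, this has probability at least $1/2$ for $k=\lceil CRr/s^2\rceil$. Now (F6) gives $\log M\le C(1+\beta s^2+\beta Rr)$. Taking a maximal separated subset in each ball of a cover, we obtain
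\[
\log M(s/2)\le\log M(s)+C(1+\beta s^2+\beta Rr).
\]

\emph{Step 3: iteration.} From any $s\le R$, at most $C\log(2R/r)$ halvings bring the radius below $r/10$. The terms $\beta s^2$ form a geometric series, so
\[
\log N\le\log M(s)+C\beta s^2+C(1+\beta Rr)\log(2R/r).
\]
All fixed points lie within $R$ of $\delta_0$, by Lemma~\ref{lem:fixed}. Thus $M(R)=1$, and \eqref{eq:ent1} follows because $r\log(2R/r)\le R$. Their parameters $(m,\Omega^{1/2})$ lie in a Euclidean ball of radius $R$ in dimension $n+d$, and the Euclidean distance dominates $W_2$. So $M(s)\le(3R/s)^{n+d}$, which gives \eqref{eq:ent2}.
\end{proof}

The last two lemmas give matching small-distance estimates for the spectral ensemble.

\begin{lemma}\label{lem:laplace}
Let $X_1,X_2$ be independent samples from the spectral ensemble. If $\theta\to\infty$ and $\theta=O(d)$, then
\[
\sup_{X\in\sS_R}\E e^{-\theta W_2^2(X,X_2)}\le e^{o(d)}(C_1\theta)^{-d},\qquad
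\E e^{-\theta W_2^2(X_1,X_2)}\le e^{o(d)}\big(g^2h(\pi/\theta)^{3/2}\big)^d .
\]
\end{lemma}

\begin{proof}
Fix $X=\sN(\mu,\Sigma)\in\sS_R$.

\emph{The means.} If $t$ is the cosine between $\mu$ and $\mu_2$, then $\|\mu-\mu_2\|^2\ge2(\rho-b)d(1-t)$. Put $s=2\theta(\rho-b)$. By (F3), the bound $1-t^2\le2(1-t)$ and Stirling's formula,
\begin{equation}\label{eq:meanpart}
\E\big[e^{-\theta\|\mu-\mu_2\|^2}\,\big|\,\Sigma_2\big]\le c_d\int_0^\infty(2y)^{(d-3)/2}e^{-sdy}\,dy=e^{o(d)}(es)^{-d/2}=e^{o(d)}\big(h\sqrt{\pi/\theta}\big)^d .
\end{equation}

\emph{The eigenvectors.} Let $x_k,y_l$ be the eigenvalues of $\Sigma^{1/2},\Sigma_2^{1/2}$. Put $\delta=\theta^{-1/3}$ and $c_{kl}=\min\{(x_k-y_l)^2,\delta^2\}$. For $x,y\ge\sqrt a$,
\[
\frac{(x^2-y^2)^2}{2(x^2+y^2)}=(x-y)^2\Big(1-\frac{(x-y)^2}{2(x^2+y^2)}\Big)\ge\Big(1-\frac{\delta^2}{2a}\Big)\min\{(x-y)^2,\delta^2\}.
\]
This is immediate if $(x-y)^2\le2\delta^2$. Otherwise the left side is at least $(x-y)^2/2\ge\delta^2$. Lemma~\ref{lem:bures} now gives $d_B^2(\Sigma,\Sigma_2)\ge(1-o(1))f(O)$, where $f(O)=\sum c_{kl}O_{kl}^2$ and $O$ is Haar. The function $f$ is $2\delta^2\sqrt d$-Lipschitz, with mean $\bar f=d^{-1}\sum c_{kl}$. Since $\theta^2\delta^4=o(d)$, (F1) gives
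\[
\E_Oe^{-\theta d_B^2(\Sigma,\Sigma_2)}\le e^{o(d)}e^{-(1-o(1))\theta\bar f}.
\]

\emph{The eigenvalues.} Put $\omega=\theta^{-1/6}$. If $\bar f\ge\omega\delta^2d$, then $\theta\bar f\ge d\theta^{1/6}$. Otherwise, call a pair $(k,l)$ \emph{far} if $|x_k-y_l|>\delta/3$. At most a fraction $9\omega$ of the pairs are far. By averaging, there is a pair $(k_0,l_0)$ for which the indicator of being far, the fraction of far pairs in its row, and the fraction in its column sum to at most $27\omega<1$. This pair is not far.

Passing through $y_{l_0}$ and $x_{k_0}$, we find sets $U,U'\subseteq[d]$ of size $d'=\lceil(1-27\omega)d\rceil$ with $|x_k-y_l|\le\delta$ on $U\times U'$. Write $S(x_U)$ for the sum of squared deviations of $(x_k)_{k\in U}$ from their average. Then
\[
\bar f\ge\frac1d\sum_{U\times U'}(x_k-y_l)^2\ge\frac{d'}d\big(S(x_U)+S(y_{U'})\big).
\]
In all cases, therefore, with a deterministic $\theta'=(1-o(1))\theta$,
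\begin{equation}\label{eq:decouple}
\E_Oe^{-\theta d_B^2(\Sigma,\Sigma_2)}\le e^{o(d)}\Big(e^{-d\theta^{1/6}/2}+\sum_{|U|=|U'|=d'}e^{-\theta'S(x_U)}e^{-\theta'S(y_{U'})}\Big).
\end{equation}
The sum has $e^{o(d)}$ terms, and $e^{-d\theta^{1/6}/2}\le\theta^{-2d}$ for large $d$. The $y_l$ are independent with density at most $g$. Integrating along the all-ones direction and its orthogonal complement gives
\[
\E e^{-\theta'S(y_{U'})}\le g^{d'}\sqrt{d'b}\,(\pi/\theta')^{(d'-1)/2}=e^{o(d)}\big(g\sqrt{\pi/\theta}\big)^d,
\]
because $(d-d'+1)\log\theta=o(d)$. For the first claim, bound $e^{-\theta'S(x_U)}$ by one in \eqref{eq:decouple}. For the second, integrate over $x$ as well. Multiplying by \eqref{eq:meanpart} proves both.
\end{proof}

For the lower estimates, let $\tau\to0$ with $\ell:=\tau\sqrt d$ bounded away from zero. Put $b_\tau=\sqrt b-\sqrt\tau$ and $Z_j=\Sigma_j^{1/2}-b_\tau I$. For fixed $\sigma\in(0,1]$, call $X_j$ \emph{$\sigma$-flat} if
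\[
\|Z_j\|_\op\le\sqrt\tau,\qquad|\tr Z_j|\le\tau d^{3/4},\qquad\sigma\ell/2\le\|Z_j\|_\F\le\sigma\ell .
\]
This depends only on the eigenvalues. Call $X_i,X_j$ \emph{aligned} if their mean directions satisfy $\|u_i-u_j\|\le\tau/\sqrt{\rho-b}$.

\begin{lemma}\label{lem:flat}
In the spectral ensemble, the following hold.
\begin{enumerate}[label=(\roman*),noitemsep]
\item A pattern is $\sigma$-flat with probability at least $e^{-o(d)}(g\sqrt{2\pi e}\,\sigma\tau)^d$. It is aligned with a given pattern with probability at least $e^{-o(d)}(h\sqrt{2\pi e}\,\tau)^d$.
\item If $\log N=O(d\log d)$, then w.h.p., for every $\sigma$-flat $X_i$ and every $j\ne i$,
\[
|\langle Z_i,Z_j^\circ\rangle|+|\langle\Sigma_i,Z_j^\circ\rangle|\le d^{-1/8}\ell\,\|Z_j^\circ\|_\F .
\]
\item On the event in (ii), if $X_i$ is $\sigma$-flat, $X_j$ is $1$-flat and they are aligned, then $D_{ij}^2\le(2+\sigma^2+o(1))\ell^2$.
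\end{enumerate}
\end{lemma}

\begin{proof}
(i) The second claim is (F3). For the first, fix $\delta\in(0,1/2)$ and put $v=(1-\delta)\sigma^2\tau^2$. Let $\zeta_1,\dots,\zeta_d$ be independent $\sN(0,v)$ variables, each conditioned on $|\zeta_k|\le\sqrt\tau$. Since $\tau/v\to\infty$, each conditioning event has probability $1-o(1)$, and $\E\zeta_k^2=(1-o(1))v$. By Chebyshev's inequality, w.h.p.
\[
\Big|\sum_k\zeta_k\Big|\le\tau d^{3/4},\qquad(1-\delta)vd\le\|\zeta\|^2\le\sigma^2\ell^2 .
\]
On this subset of $[-\sqrt\tau,\sqrt\tau]^d$, the density of $\zeta$ is at most $e^{o(d)}(2\pi ve^{1-\delta})^{-d/2}$. So the subset has volume at least $e^{-o(d)}(2\pi ve^{1-\delta})^{d/2}$. Each of its points is a $\sigma$-flat spectrum for $Z_j$, and the vector of eigenvalues of $Z_j$ has density $e^{-o(d)}g^d$ there. Let $\delta\downarrow0$.

(ii) Condition on $X_i$ and on the eigenvalues of $\Sigma_j$. Let $B$ be $Z_i$ or $\Sigma_i-b_\tau^2I$, so that $\|B\|_\op\le C\sqrt\tau$. As a function of $Q_j$, the variable $\langle B,Z_j^\circ\rangle$ has mean zero and is $2\|B\|_\op\|Z_j^\circ\|_\F$-Lipschitz. By (F1), the claimed bound fails with probability at most $4e^{-c\tau d^{7/4}}=4e^{-c\ell d^{5/4}}$. Take a union bound over the pairs.

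(iii) We have $\langle Z_i,Z_j\rangle=\langle Z_i,Z_j^\circ\rangle+\tr Z_i\tr Z_j/d=o(\ell^2)$. Lemma~\ref{lem:bures} gives $d_B^2(\Sigma_i,\Sigma_j)\le(1+\sigma^2+o(1))\ell^2$. Both covariances have trace $b_\tau^2d+o(\tau d)$. So $\|\mu_i\|$ and $\|\mu_j\|$ differ by $o(\ell)$, and both equal $(1+o(1))\sqrt{(\rho-b)d}$. Alignment then gives $\|\mu_i-\mu_j\|\le(1+o(1))\ell$.
\end{proof}

\begin{remark}\label{rem:monotone}
Assumption~\ref{ass} is preserved when $r$ decreases within $[\sqrt a,\infty)$. It is also preserved when $\beta$ increases. Indeed, replacing $\beta$ by $s\beta$ with $s\ge1$ replaces $K\chi$ by at most $sK\chi^s$, and $s\chi^{s-1}\le1$ because $\chi<1/K<1/4$.
\end{remark}

The next two proofs invoke Theorem~\ref{thm:retrieval}. Its proof, in Section~\ref{sec:proof3}, does not depend on them.

\subsection{Proof of Theorem~\ref{thm:random}}

We may assume $\ep\le1$. In this section, constants may also depend on $\ep$, and on $\beta$ when it is fixed. Case distinctions are made along subsequences of $d$.

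\begin{proof}[Proof for fixed $\beta$]
By \eqref{eq:ent1}, no family with $\log N>Cd$ is stored. So we may assume $\log N=O(d)$ in both parts.

\emph{Step 1: pairwise distances.} Put $t_{ij}=\langle u_i,u_j\rangle$ and $\Delta_{ij}=\Delta(\nu_i,\nu_j,t_{ij})$. We have
\[
D_{ij}^2=2\rho d-2d\,t_{ij}q(\nu_i)q(\nu_j)-2F_{ij},
\]
where $F_{ij}$ is the nuclear norm of $\Sigma_i^{1/2}\Sigma_j^{1/2}$. Given the eigenvalues, $F_{ij}$ is a $b\sqrt d$-Lipschitz function of the Haar matrix $Q_i^\top Q_j$. By (F1), it deviates from its conditional mean by $\delta d$ with probability at most $2e^{-c\delta^2d^2}$.

That mean is $d\int\sqrt x\,d(\nu_i\boxtimes\nu_j)+o(d)$, uniformly in the eigenvalues. Otherwise, a subsequence with convergent spectral distributions would contradict (F2). Also, by (F3) and a union bound, there is a constant $t_0<1$ such that w.h.p.\ all $t_{ij}\le t_0$. Since $D_{ij}^2\ge2(\rho-b)(1-t_{ij})d$, there is $c_0>0$ such that w.h.p.
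\begin{equation}\label{eq:free}
D_{ij}^2=d\Delta_{ij}+o(d),\qquad\Delta_{ij}\ge c_0,\qquad\text{uniformly over }i\ne j .
\end{equation}

\emph{Step 2: storage.} Let $N\le e^{(\alpha_\ast-\ep)d}$. On the closed set $\{\Lambda_\beta\le\alpha_\ast-\ep/2\}$ we have $H\ge\alpha_\ast$. By (F4) and a union bound, w.h.p.\ no $\nu_i$ lies in this set.

Condition on a pattern $X_i$ with $\nu_i$ outside the set. The variables $Y_j=e^{-\beta d\Delta_{ij}}\mathbf 1\{\Delta_{ij}\ge c_0\}$, $j\ne i$, are independent and at most $e^{-\beta c_0d}$. By (F4), their means sum to at most $e^{-\ep d/2+o(d)}$. Apply (F5) with $y=e^{-cd}$ and take a union bound over $i$. Together with \eqref{eq:free} and $rD_{ij}\le2Rr=o(d)$, this gives $\chi\le e^{-cd+o(d)}$ w.h.p. Since $K=O(d)$, Assumption~\ref{ass} holds, and Theorem~\ref{thm:retrieval} gives storage.

\emph{Step 3: failure.} Let $N\ge e^{(\alpha_\ast+\ep)d}$. Choose $(\nu,\nu',t)$ with
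\[
H(\nu)\le\alpha_\ast,\qquad H(\nu')+J(t)+\beta\Delta_0\le\alpha_\ast,\qquad\Delta_0:=\Delta(\nu,\nu',t)\ge0 .
\]
Choose open sets $U\ni\nu$ and $U'\ni(\nu',t)$ such that $\beta\Delta\le\beta\Delta_0+\ep/2$ on $U\times U'$. By (F4), w.h.p.\ some $i\le N/2$ has $\nu_i\in U$. Take the first such $i$.

Given the first half of the sample, the number of $j>N/2$ with $(\nu_j,t_{ij})\in U'$ is binomial with mean at least $e^{(\beta\Delta_0+\ep)d-o(d)}$. W.h.p.\ it is at least half its mean. For $\xi\in\sB_i$ we have $W_2^2(\xi,X_j)=D_{ij}^2+o(d)$. So \eqref{eq:free} gives
\[
1/w_i(\xi)\ge\sum_je^{-\beta W_2^2(\xi,X_j)}\ge e^{\ep d/2-o(d)}\qquad\text{for all }\xi\in\sB_i .
\]
If the family were stored, then $v_i\ge(1-w_i(X_i^\ast))(c_0d-o(d))\ge c_0d/2$. This contradicts the bound $v_i\le2Rr=o(d)$ of Lemma~\ref{lem:fixed}.
\end{proof}

\begin{proof}[Proof for $\beta\to\infty$]
Put $z=\sqrt d/r$, so that $z\to\infty$ and $z\le\sqrt{d/a}$. With $\tau_0=2r/\sqrt{3d}$, the definition of $C_2$ reads
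\begin{equation}\label{eq:C2}
g^2h(2\pi e)^{3/2}\tau_0^3=(C_2z^{3/2})^{-2}.
\end{equation}

\emph{Step 1: storage.} Let $N\le e^{(\alpha_d-\ep)d}$. By Remark~\ref{rem:monotone}, we may decrease $\beta$ or increase $r$ until $C_1\beta=C_2z^{3/2}=e^{\alpha_d}$. Then $K=O(d^2)$. Also $\beta r^2=(C_2/C_1)dz^{-1/2}$, which is $o(d)$ and at least $cd^{3/4}$.

Put $D_0=2re^{\ep/3}$ and $\theta=3d/(2D_0^2)$. Markov's inequality, Lemma~\ref{lem:laplace} and \eqref{eq:C2} give
\[
\P(D_{12}\le D_0)\le e^{\theta D_0^2}\,\E e^{-\theta D_{12}^2}\le e^{(\ep-2\alpha_d)d+o(d)}.
\]
So w.h.p.\ all $D_{ij}>D_0$.

Given $X_i$, the variables $Y_j=e^{-\beta D_{ij}(D_{ij}-2r)}\mathbf 1\{D_{ij}>D_0\}$ are independent and at most $e^{-cd^{3/4}}$. Use $D(D-2r)\ge(1-\delta)D^2-r^2/\delta$ with $1-\delta=e^{-\ep/2}$. By Lemma~\ref{lem:laplace}, the means of the $Y_j$ sum to at most
\[
Ne^{\beta r^2/\delta+o(d)}\big(C_1(1-\delta)\beta\big)^{-d}\le e^{-\ep d/2+o(d)}.
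\]
Since $\log N=O(d\log d)$, (F5) and a union bound give $\chi\le d^2e^{-cd^{3/4}}$ w.h.p. Thus Assumption~\ref{ass} holds, and Theorem~\ref{thm:retrieval} gives storage.

\emph{Step 2: failure by overlap.} Suppose $N\ge(e^\ep C_2z^{3/2})^d$. It suffices to find two patterns at distance less than $2r$. We may therefore discard patterns and assume $N=\lceil(e^\ep C_2z^{3/2})^d\rceil$.

Apply Lemma~\ref{lem:flat} with $\sigma=1$ and $\tau=e^{-\ep/3}\tau_0$. The number of $1$-flat patterns is binomial with mean at least $e^{-o(d)}N(g\sqrt{2\pi e}\,\tau)^d\ge(c\sqrt z)^d$. W.h.p.\ it is at least half its mean. Condition on eigenvalues for which this holds. By \eqref{eq:C2}, the expected number of aligned pairs of $1$-flat patterns is at least
\[
e^{-o(d)}N^2\big(g^2h(2\pi e)^{3/2}\tau^3\big)^d\ge e^{\ep d-o(d)}.
\]
Alignment events for distinct pairs are pairwise independent, by rotation invariance. By Chebyshev's inequality, such a pair exists w.h.p. It satisfies $D_{ij}^2\le(3+o(1))\tau^2d<4r^2$, so the family is not stored.

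\emph{Step 3: failure by interference.} The remaining case of part 2 is
\[
(e^\ep C_1\beta)^d\le N<(e^\ep C_2z^{3/2})^d .
\]
Apply Lemma~\ref{lem:flat} with $\tau=(2\beta)^{-1/2}$ and $\sigma^2=\ep$. Since $\beta\le Cz^{3/2}$, we have
\begin{equation}\label{eq:scales}
\beta\ell^2=d/2,\qquad r+d^{-1/8}\ell\le Cz^{-1/4}\ell,\qquad\beta^{-1}\log N\le C\ell^2\log z .
\end{equation}
The expected number of $\sigma$-flat patterns with index at most $N/2$ is at least $(c\sqrt\beta)^d$. So w.h.p.\ there is one, and we let $X_i$ be the first. Given the first half of the sample, the number of $1$-flat patterns in the second half that are aligned with $X_i$ is binomial. Its mean is at least
\[
e^{-o(d)}N(2\pi e\,gh\,\tau^2)^d=e^{-o(d)}N\Big(\frac e{C_1\beta}\Big)^d\ge e^{(1+\ep)d-o(d)}.
\]
For each of these patterns and each $\xi\in\sB_i$, Lemma~\ref{lem:flat}(iii) and \eqref{eq:scales} give $\beta W_2^2(\xi,X_j)\le(1+\ep/2+o(1))d$. Hence w.h.p.
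\begin{equation}\label{eq:swamped}
w_i(\xi)\le e^{-\ep d/2+o(d)}\qquad\text{for all }\xi\in\sB_i .
\end{equation}

Work on this event and that of Lemma~\ref{lem:flat}(ii), and suppose the family is stored. Write $X_i^\ast=\sN(m,\Omega)$ and $w_j=w_j(X_i^\ast)$. We will show that $\Omega$ is too close to a scalar matrix. Lemma~\ref{lem:bures} gives $\|\Omega-\Sigma_i\|_\F\le Cr=o(\ell)$, and flatness gives $\|\Sigma_i^\circ-2b_\tau Z_i\|_\F=o(\ell)$. Therefore
\begin{equation}\label{eq:notscalar}
c\ell\le\|\Omega^\circ\|_\F\le C\ell .
\end{equation}
Let $s=\tr\Omega/d$ and $\bar\eta=\sN(m,sI)\in\sG$. The optimal map from $\bar\eta$ to $X_j$ has linear part $s^{-1/2}\Sigma_j^{1/2}$. Lemma~\ref{lem:transport}(iii) at $\bar\eta$ and Lemma~\ref{lem:bures} give
\[
W_2^2(X_i^\ast,X_j)-W_2^2(\bar\eta,X_j)\ge c\|\Omega^\circ\|_\F^2-s^{-1/2}\langle\Omega^\circ,Z_j^\circ\rangle .
\]
Since $X_i^\ast$ is stationary, \eqref{eq:variance} shows that the $w$-average of the left side is at most zero. Thus
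\begin{equation}\label{eq:pull}
c\|\Omega^\circ\|_\F^2\le\sum_jw_j\langle\Omega^\circ,Z_j^\circ\rangle .
\end{equation}
The term $j=i$ is $o(\ell^2)$, by \eqref{eq:swamped} and \eqref{eq:notscalar}. For $j\ne i$, Lemma~\ref{lem:flat}(ii) and \eqref{eq:scales} give
\[
\langle\Omega^\circ,Z_j^\circ\rangle=\langle\Sigma_i,Z_j^\circ\rangle+\langle\Omega-\Sigma_i,Z_j^\circ\rangle\le Cz^{-1/4}\ell\,\|Z_j^\circ\|_\F .
\]
By Lemma~\ref{lem:bures}, $\|Z_j^\circ\|_\F\le\ell+\sqrt2\,(r+W_2(X_i^\ast,X_j))$. Lemma~\ref{lem:fixed} and \eqref{eq:scales} then give
\[
\sum_jw_j\|Z_j^\circ\|_\F\le\ell+\sqrt2\,(r+\sqrt{v_i})\le C\ell\sqrt{\log z}.
\]
So the right side of \eqref{eq:pull} is at most $o(\ell^2)+Cz^{-1/4}\sqrt{\log z}\,\ell^2=o(\ell^2)$. This contradicts \eqref{eq:notscalar}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}

\begin{proof}
Choosing $c$ small makes $z$ larger than any prescribed constant. Note that $\gamma\ge1/d$, so $\Psi\ge d/2$.

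\emph{Step 1: a volume estimate.} A standard Gaussian element $G$ of the space of symmetric matrices satisfies $\|G\|_\op\le C\sqrt d$ and $\|G\|_\F\ge d/2$ with probability at least $1/2$. Its direction is uniform. The set $\sK$ is an operator-norm ball of radius $(\sqrt b-\sqrt a)/2$, so it contains at least half the volume of a concentric Frobenius ball of radius $c\sqrt d$. Hence there is $c_1>0$ such that
\begin{equation}\label{eq:volume}
\operatorname{vol}\{S:\|S\|_\F\le s\}\le\Big(\frac s{c_1\sqrt d}\Big)^n\operatorname{vol}\sK\qquad\text{for all }s>0 .
\end{equation}
By Lemma~\ref{lem:bures}, if $\|\Sigma_i^{1/2}-\Sigma_j^{1/2}\|_\F\ge s\ge6r$, then $D_{ij}\ge s/\sqrt2\ge4r$, and so
\begin{equation}\label{eq:gap}
D_{ij}(D_{ij}-2r)\ge s^2/4 .
\end{equation}
In Steps 2 and 3 we may assume $\beta=\gamma d$, by Remark~\ref{rem:monotone}. Then $K\le Cd^3$.

\emph{Step 2: random families.} Put $s=\frac12c_1\sqrt d\,(1+\gamma)^{-1/4}$. Since $\gamma\le z^2$, we have $s\ge cr\sqrt z\ge6r$. Let $N\le(1+\gamma)^{n/8}$. By \eqref{eq:volume}, the probability that two of the matrices $\Sigma_i^{1/2}$ lie within distance $s$ is at most $N^22^{-n}(1+\gamma)^{-n/4}\le2^{-n}$. Outside this event, \eqref{eq:gap} and the inequality $\gamma/\sqrt{1+\gamma}\ge\log(1+\gamma)$ give
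\[
\chi\le Ne^{-\beta s^2/4}\le Ne^{-c_1^2\Psi/16}.
\]
For $N\le e^{c\Psi}$ with $c$ small, we get $K\chi<1$ for large $d$. Theorem~\ref{thm:retrieval} proves part 1.

\emph{Step 3: designed families.} Let $\gamma\ge1$ and $s=6\sqrt{d/\gamma}\ge6r$. Take the $\Sigma_i^{1/2}$ to be a maximal $s$-separated subset of $\sK$, and choose any means that place the patterns on $\sS_R$. By \eqref{eq:volume}, $N\ge(c_1\sqrt\gamma/6)^n$. By volume comparison, at most $(2k+3)^n$ of these matrices lie within $(k+1)s$ of a given one. Applying \eqref{eq:gap} on each shell,
\[
\chi\le\sum_{k\ge1}(2k+3)^ne^{-9k^2d^2}\le e^{-d^2}.
\]
So the family is stored, and $\log N_{\max}\ge\frac14d^2\log\gamma-Cd^2$.

\emph{Step 4: upper bounds.} If $1\le\beta\le d$, then $\Psi\ge\beta d\log2$, and \eqref{eq:ent1} gives part 2.

If $d\le\beta\le dz/\log z$, then $\gamma=\beta/d$ and $(1+\beta Rr)\log(2R/r)\le Cd^2$. Taking $s=R/\sqrt\gamma$ in \eqref{eq:ent2} gives $\log N_{\max}\le\frac14d^2\log\gamma+Cd^2$. Together with Step 3, this proves parts 2 and 3 in this range.

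For any stored family, the points $(\mu_i,\Sigma_i^{1/2})$ are $2r$-separated in a Euclidean ball of radius $R$ and dimension $n+d$. Therefore
\[
\log N_{\max}\le(n+d)\log(1+R/r)\le\tfrac14d^2\log z^2+Cd^2 .
\]
If $\beta>dz/\log z$, then $\gamma\ge\sqrt z$, and this bound is at most $C\Psi$. If $\beta\ge dz^2$, then $\gamma=z^2$, and it matches Step 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:retrieval}}\label{sec:proof3}

\begin{proof}
Since $\chi<1$, every $D_{ij}$ with $i\ne j$ exceeds $2r$, so the balls are disjoint. Fix $i$.

\emph{Step 1: containment.} For $\xi\in\sB_i$, put $p_j(\xi)=\beta[W_2^2(\xi,X_j)-W_2^2(\xi,X_i)]$. Then $p_i=0$ and $w_j=e^{-p_j}/\sum_ke^{-p_k}$. For $j\ne i$,
\begin{equation}\label{eq:pj}
p_j(\xi)\ge\beta\big[(D_{ij}-r)^2-r^2\big]=\beta D_{ij}(D_{ij}-2r).
\end{equation}
Hence $1-w_i(\xi)\le\chi$. With the couplings in \eqref{eq:update}, $\|V_j\|_{L^2}=R$, so
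\begin{equation}\label{eq:contain}
W_2(\Phi(\xi),X_i)\le\Big\|\sum_{j\ne i}w_j(\xi)(V_j-V_i)\Big\|_{L^2}\le2R\chi<\sqrt a\le r .
\end{equation}
Thus $\Phi$ maps $\sB_i$ into itself, and the second bound of the theorem holds.

\emph{Step 2: a stationary point.} For each probability vector $w$, equation \eqref{eq:bary} has a unique positive definite solution $\Omega(w)$ \citep[Theorem 6.1]{agueh}. As shown after \eqref{eq:bary}, its spectrum lies in $[a,b]$. By compactness and uniqueness, it is continuous in $w$.

The optimal maps from $\eta(w)=\sN(\sum_jw_j\mu_j,\Omega(w))$ satisfy $\sum_jw_jT_j=\Id$. If $w_i\ge1-\chi$, the computation in \eqref{eq:contain} shows that $\eta(w)\in\sB_i$. So the map sending $w$ to the Gibbs weights of $\eta(w)$ is a continuous self-map of the compact convex set $\{w:w_i\ge1-\chi\}$. Brouwer's theorem gives a stationary $X_i^\ast\in\sG\cap\sB_i$.

\emph{Step 3: contraction toward $X_i^\ast$.} Let $T_j$ and $w_j^\ast$ be the optimal maps and weights of $X_i^\ast$. Take $\xi\in\sB_i$, with weights $w_j$ and couplings $(Y,V_j)$, and put $\delta=W_2(\xi,X_i^\ast)$. Each $T_j^{-1}(V_j)$ has law $X_i^\ast$, and by Lemma~\ref{lem:transport}(ii) it lies within $\sqrt\kappa\,\delta$ of $Y$ in $L^2$. Let $Z=T_i^{-1}(V_i)$. Since $T_j$ is $\sqrt\kappa$-Lipschitz,
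\[
\|V_j-T_j(Z)\|_{L^2}\le2\kappa\delta,\qquad V_i=T_i(Z).
\]
Stationarity gives $Z=\sum_jw_j^\ast T_j(Z)$, and therefore
\[
\sum_jw_jV_j-Z=\sum_{j\ne i}w_j\big(V_j-T_j(Z)\big)+\sum_j(w_j-w_j^\ast)T_j(Z).
\]
It follows that $W_2(\Phi(\xi),X_i^\ast)\le2\kappa\chi\delta+R\|w-w^\ast\|_1$.

For $j\ne i$, the triangle inequality and $2r<D_{ij}\le2R$ give
\[
|p_j(\xi)-p_j(X_i^\ast)|\le\beta\delta(2D_{ij}+4r)\le8\beta R\delta .
\]
By \eqref{eq:pj}, $\sum_j|e^{-p_j(\xi)}-e^{-p_j(X_i^\ast)}|\le8\beta R\chi\delta$. Both normalizing sums are at least one, so $\|w-w^\ast\|_1\le16\beta R\chi\delta$. Altogether,
\[
W_2(\Phi(\xi),X_i^\ast)\le(2\kappa+16\beta R^2)\chi\,\delta\le L\,W_2(\xi,X_i^\ast).
\]
By Step 1 this can be iterated. Every orbit starting in $\sB_i$ converges to $X_i^\ast$ at the stated rate, and $X_i^\ast$ is the only fixed point in $\sB_i$.
\end{proof}

\end{document}
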